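# The logic of optimal infons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In primal logic, a disjunction may lose information and an implication may carry too much. We ask what logic results when this waste is forbidden. Our infons are sequences of binary strings of length $O(n)$, compared by Kolmogorov complexity up to $o(n)$ along an ultrafilter. Any two of them have a most informative disjunction and a least informative implication.

If both connectives must be optimal up to a fixed factor $\lambda>1$, the propositional logic does not depend on $\lambda$. It is primal logic with one additional rule, and it is decidable in polynomial time. If both must be exactly optimal, the logic is undecidable. A recent theorem on information inequalities allows us to show that it is not even recursively enumerable.

`Keywords`: logic of information, primal logic, Kolmogorov complexity, undecidability

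## 1 Introduction

The formulas of primal logic denote pieces of information, or *infons*. The conjunction $a\land b$ pools two infons. The disjunction $a\lor b$ is something that can be extracted from either of them. The implication $a\to b$ is something that can be extracted from $b$ and that gives $b$ back when pooled with $a$. Entailment in this logic is decidable in linear time [GN, CG].

These conditions tolerate much waste. The empty infon will always do for $a\lor b$, and $b$ will always do for $a\to b$. Gurevich and Blass [GB], who propose primal logic as a general logic of information, stress that it asks neither for a most informative disjunction nor for a least informative implication. They observe that even strings need not have exact intersections.

But best approximations do exist for strings. By a theorem of Muchnik [M], a nearly shortest description of $b$ given $a$ can always be extracted from $b$ alone. That is a primal implication without waste. Also, once sublinear amounts of information are ignored as in §2.2, any two infons have a greatest common part. It may be much smaller than their mutual information [GK].

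So what is the logic of strings when the connectives are required to be best possible? And what if they are only required to be nearly so? As far as we know, these questions have not been asked. We answer them for the propositional language $\top,\land,\lor,\to$ and the infons of §2.2.

- Suppose that disjunction and implication are optimal in size up to a factor $\lambda>1$, however close to 1. Then the logic is primal logic with one more rule: if $A$ alone entails $B$, then $A\to B$ is an axiom. It is decidable in polynomial time (Theorem 4.1).
- Suppose that both are exactly optimal. Then entailment is undecidable (Theorem 7.1). It is moreover $\Pi^0_1$-hard, so no effective calculus is sound and complete for it (Theorem 7.2). This remains true however one chooses among the optimal implications.

Theorem 7.2 uses a result of the recent preprint [KLM]. Theorem 7.1 does not.

Earlier strengthenings of primal logic were obtained by adding rules. Intuitionistic implication makes entailment polynomial-space complete [GN], and full disjunction elimination makes it co-NP complete [BG]. Neither addition is sound for our semantics; see §3.2. Krupski [K] interprets the primal connectives by encryption. Shen and Vereshchagin [SV] study logical operations on *sets* of strings. Lattices of information go back to Shannon [Sh].

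Several problems about information are known to be undecidable. For conditional independence implication this was proved by Li [Li] and by Kühne and Yashfe [KY]. Yashfe [Y] proved it for limits of entropy functions, the setting closest to ours. Linear information inequalities are treated in [KLM, U].

These results do not settle our question. An entailment does not compare sizes, and it has no side conditions: its variables range over all infons. A side condition cannot simply be turned into a hypothesis, because a hypothesis reveals information and may thereby destroy independence. The distinction matters elsewhere too. The ortholattices of subspaces of the spaces $\mathbb C^n$ have a decidable equational theory, while the variety they generate has an undecidable uniform word problem [H].

Our main technical result, Theorem 6.6, removes the side conditions. The idea is to store one message at a secret position in each of several tables. Formulas can enforce local rules about how the message is read. We show that the parts of the tables relevant to the message then satisfy a prescribed system of constraints, although no formula names those parts. Enforcing relations by means of terms is a classical method of lattice theory; see in particular Freese [F].

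The paper is organized as follows. In §2 we fix terminology and list the known facts about complexity that we use. The semantics is defined in §3, and the case $\lambda>1$ is settled in §4. In §5 we make precise the "relevant part" of a table. The reduction occupies §6, and the lower bounds are derived in §7.

## 2 Preliminaries

### 2.1 Formulas and the primal calculus

Formulas are built from variables and $\top$ by means of $\land,\lor,\to$. An empty conjunction is $\top$. Sets of hypotheses are finite.

The *primal calculus* has the axiom $\top$ and the rules

$$
\frac{A\quad B}{A\land B}\qquad
\frac{A\land B}{A}\qquad
\frac{A\land B}{B}\qquad
\frac{A}{A\lor B}\qquad
\frac{B}{A\lor B}\qquad
\frac{B}{A\to B}\qquad
\frac{A\quad A\to B}{B}.
$$

Its entailment problem is decidable in linear time [CG].

### 2.2 Infons

Let $C$ denote plain Kolmogorov complexity. Fix a nonprincipal ultrafilter on the positive integers. Limits over $n$ and the phrase "most $n$" refer to it. Our results hold for every choice of the ultrafilter.

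**Definition 2.1.** For sequences $a=(a_n)$ and $b=(b_n)$ of binary strings of length $O(n)$, write $a\le b$ if $\lim C(a_n|b_n)/n=0$. An *infon* is an equivalence class of this preorder. Its *size* is $h(a)=\lim C(a_n)/n$. ◁

Replacing each $a_n$ with its first-found shortest description does not change the infon. So every sequence of complexity $O(n)$ represents an infon.

Infons form a join semilattice with least element $0$. The join $a\sqcup b$, abbreviated $ab$, is obtained by pairing strings. Juxtaposition binds more tightly than other operations. We write $x_J$ for the join of the $x_j$ with $j\in J$. Put

$$h(a|b)=h(ab)-h(b),\qquad I(a:b\,|\,t)=h(a|t)-h(a|bt).$$

By the Kolmogorov–Levin theorem, $h(a|b)=\lim C(a_n|b_n)/n$. Thus $a\le b$ if and only if $h(a|b)=0$.

Infons $a_1,\dots,a_k$ are *independent over* $t$ if $h(a_1\cdots a_k|t)=\sum_i h(a_i|t)$. Equivalently, each of them is independent over $t$ of the join of its predecessors. The property survives if each $a_i$ is replaced with an infon $\le a_it$. We do not mention $t$ when $t=0$.

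### 2.3 Known facts

All random variables take finitely many values. Facts F1–F4 are theorems about strings, restated by dividing by $n$ and passing to the limit.

**F1** [HRSV]. A linear inequality that is valid for joint entropies is valid for sizes of joins of infons. It remains valid when all its terms are conditioned on one infon, since the conditioned inequality is again valid for entropies.

**F2** [SUV, §7.3]. For any jointly distributed $X_1,\dots,X_k$ there are infons $x_1,\dots,x_k$ such that $h(x_J)=H(X_J)$ for all $J$. Almost every sequence of independent samples provides them.

**F3** [M]. For all $a,b$ there is an infon $p$ with $p\le b\le ap$ and $h(p)=h(b|a)$.

**F4** [R, Theorem 2]. There is a constant $\kappa$ with the following property. If $I(x:y|z)$, $I(x:z|y)$ and $I(y:z|x)$ are at most $\varepsilon$, then some infon $u$ satisfies
$$h(u|x),\ h(u|y),\ h(u|z)\le\kappa\varepsilon,\qquad h(u)\ge I(x:y)-\kappa\varepsilon .$$

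**F5** [MM, Theorem 2]. Call a pair $(X,Y)$ of random variables *connected* if its value pairs of positive probability are the edges of a connected bipartite graph. Such a pair extends to a jointly distributed sequence $(X^0,Y^0)=(X,Y),\dots,(X^k,Y^k)$ with two properties. First, $X^k$ and $Y^k$ are independent. Second, for $i<k$, the variables $X^i,Y^i$ are independent given $X^{i+1}$ and also given $Y^{i+1}$.

Shannon's basic inequalities will be used without comment. One standard consequence of them is

$$h(u|t)\le h(u|xt)+h(u|yt)+I(x:y\,|\,t).\tag{1}$$

**Lemma 2.2.** *Let $x,y$ be independent over $t$, and let $x'\le x$ and $y'\le y$. If $u\le tx'y$ and $u\le txy'$, then $u\le tx'y'$.*

*Proof.* We have $I(x:y\,|\,tx'y')\le I(x:y\,|\,t)=0$. Apply (1) with $tx'y'$ in place of $t$. ∎

## 3 Optimal connectives

### 3.1 Meets

**Lemma 3.1.** *Let $z^1,z^2,\dots$ be infons of bounded size, and let $a^1,\dots,a^r$ be infons. There is an infon $z$ such that, along some subsequence, $h(z^ka^i)\to h(za^i)$ for every $i$.*

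*Proof.* Pass to a subsequence on which all $r$ sequences $h(z^ka^i)$ converge. Let $D$ exceed the sizes of all $z^k$, and represent each $z^k$ by shortest descriptions. Let $N_k$ be the set of $n\ge k$ such that $z^k_n$ has length at most $Dn$ and, for every $i$, the number $C(z^k_n,a^i_n)/n$ is within $1/k$ of $h(z^ka^i)$. Each $N_k$ contains most $n$.

Let $k(n)$ be the largest $k$ with $n\in N_k$, and put $z_n=z_n^{k(n)}$. If there is no such $k$, let $z_n$ be empty. For every $k$ we have $k(n)\ge k$ for most $n$, and the claim follows. ∎

**Corollary 3.2.** *Any two infons $a,b$ have a greatest lower bound $a\sqcap b$.*

*Proof.* By Lemma 3.1 applied to $0,a,b$, some common lower bound $z$ has the largest possible size. If $z'$ is a common lower bound, so is $zz'$. Hence $h(zz')=h(z)$ and $z'\le z$. ∎

The precision matters here. With logarithmic precision, greatest lower bounds may fail to exist [CMRSV].

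The next lemma is a form of the theorem of Gács and Körner [GK]. The argument is Romashchenko's; see [MM].

**Lemma 3.3.** *If the pair $(X_1,X_2)$ in F2 is connected, the infons can be chosen so that $x_1\sqcap x_2=0$.*

*Proof.* Adjoin the variables given by F5, drawing them according to their conditional distribution given $(X_1,X_2)$. Apply F2 to the enlarged family, and let $m=x_1\sqcap x_2$. If $m\le x^i$ and $m\le y^i$, then $m\le x^{i+1}$ and $m\le y^{i+1}$ by (1). So $m$ lies below two independent infons, and $m=0$ by (1). ∎

### 3.2 Valuations

The largest size of an infon below both $a$ and $b$ is $h(a\sqcap b)$. The smallest size of an infon $p$ with $b\le ap$ is $h(b|a)$, and by F3 it is attained below $b$.

**Definition 3.4.** Let $\lambda\ge1$. A *$\lambda$-valuation* is a map $v$ from formulas to infons such that $v(\top)=0$ and, whenever $v(A)=a$ and $v(B)=b$,

- $v(A\land B)=ab$;
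- $v(A\lor B)$ is an infon $\le a\sqcap b$ of size at least $h(a\sqcap b)/\lambda$;
- $v(A\to B)$ is an infon $p$ of size at most $\lambda\,h(b|a)$ such that $p\le b\le ap$.

A 1-valuation is called *optimal*. We write $\mathcal H\vDash_\lambda Q$ if, for every $\lambda$-valuation $v$, the infon $v(Q)$ lies below the join of the values of the hypotheses $\mathcal H$. ◁

A map that satisfies these conditions on a set closed under subformulas extends to a $\lambda$-valuation, by F3 and Corollary 3.2.

**Lemma 3.5.** *Let $v$ be optimal, $v(A)=a$ and $v(B)=b$. Then $v(A\lor B)=a\sqcap b$, and $v(A\to B)$ is independent of $a$. If $a,b$ are independent, then $v(A\to B)=b$.*

*Proof.* Comparable infons of equal size are equal. This gives the first and third claims. For $p=v(A\to B)$ we have $ap=ab$, so $h(p|a)=h(b|a)=h(p)$. ∎

`Examples.` The lemma gives Peirce's law, $(A\to B)\to A\vDash_1A$, which is not intuitionistically valid. On the other hand, let $x,y$ be given by independent random $n$-bit strings.

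- Assign $x,\ xy,\ y$ to the variables $A,B,C$. Then $x\oplus y,\ 0,\ y$ are optimal values for $A\to B,\ B\to C,\ A\to C$. So implication is not transitive.
- Assign $x\oplus y,\ x,\ y$ to $A,B,C$. This shows that $A\land(B\lor C)$ does not entail $(A\land B)\lor(A\land C)$.

Optimal implications are not unique: in the first assignment, $y$ could replace $x\oplus y$ as the value of $A\to B$. One may prefer to fix an operation $*$ that selects an optimal implication $a*b$ for each pair of infons. It is a weak pseudocomplement in the sense of [GB, §3.2]. Let $\vDash_*$ be entailment with respect to the optimal valuations that satisfy $v(A\to B)=v(A)*v(B)$. Our lower bounds cover every such relation.

## 4 Nearly optimal connectives

Let $\mathrm{Ax}$ be the least set of implications such that $A\to B\in\mathrm{Ax}$ whenever $B$ is derivable from $\mathrm{Ax}\cup\{A\}$ in the primal calculus. Write $\mathcal H\vdash^+Q$ if $Q$ is derivable from $\mathrm{Ax}\cup\mathcal H$ in that calculus. The axioms $A\to A$, which Gurevich and Blass obtain by their Flatting transformation, are among the simplest members of $\mathrm{Ax}$.

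**Theorem 4.1.** *For every $\lambda>1$, we have $\mathcal H\vDash_\lambda Q$ if and only if $\mathcal H\vdash^+Q$. This relation is decidable in polynomial time.*

*Proof.* The primal rules are clearly sound. If $v(B)\le v(A)$, then $v(A\to B)$ has size $0$. By induction, every member of $\mathrm{Ax}$ has value $0$, and so $\vdash^+$ is sound.

Let $S$ be the set of subformulas of $\mathcal H$ and $Q$. Define $\mathrm{Ax}_S\subseteq\mathrm{Ax}$ in the same way as $\mathrm{Ax}$, but admitting only implications that belong to $S$. It can be computed with $O(|S|^2)$ primal entailment tests. Suppose that $Q$ is not derivable from $\mathrm{Ax}_S\cup\mathcal H$. We show that $\mathcal H\nvDash_\lambda Q$, which proves both claims.

`Worlds.` A *theory* is a subset of $S$ that includes $\mathrm{Ax}_S$ and contains every member of $S$ derivable from it. List the compound formulas of $S$ as $F_1,\dots,F_m$ in order of nondecreasing length.

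A *world* is a pair $(T,k)$ where $T$ is a theory and $0\le k\le m$. In this world, the atomic formulas and $F_1,\dots,F_k$ are true exactly when they belong to $T$. The remaining formulas are evaluated by the classical truth tables. These truth assignments are of the quasi-Boolean kind used in [BG]. Conjunctions obey their truth table. A disjunction can deviate from its table only by being true, and an implication only by being false while its consequent is false.

Let $N$ be the number of worlds and $\varepsilon=(1-1/\lambda)/N$. Give $(T,k)$ the weight $\varepsilon^k$. By cutting incompressible strings into blocks, assign to the worlds independent infons whose sizes are the weights. For $F\in S$, let $v(F)$ be the join of the infons of the worlds where $F$ is false. The conditions of Definition 3.4, apart from the two bounds on size, follow from the previous paragraph.

`Sizes.` Let $F_j$ be $A\lor B$ or $A\to B$. Let $w$ be the total weight of the worlds where the truth table, applied to the values of $A$ and $B$, gives "false". Let $e$ be the total weight of the worlds where $F_j$ deviates from the table. The optimal size for $F_j$ is $w$; for a disjunction this follows from (1). The actual size is $w-e$ for a disjunction and $w+e$ for an implication. Since $1-1/\lambda\le\lambda-1$, it suffices to prove $e\le(1-1/\lambda)w$.

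Assume that $F_j$ deviates in some world $(T,k)$. Deviation requires $k\ge j$, so
$$e\le N\varepsilon^j=(1-1/\lambda)\,\varepsilon^{j-1}.$$
It remains to find a world of weight $\varepsilon^{j-1}$ that contributes to $w$.

Case $A\lor B$. Here $A,B\notin T$, and $(T,j-1)$ is such a world.

Case $A\to B$. Here $F_j\notin T$, so $F_j\notin\mathrm{Ax}_S$. Hence the least theory $T'$ containing $A$ omits $B$, and $(T',j-1)$ is such a world.

Thus $v$ extends to a $\lambda$-valuation. Finally, let $T$ be the least theory that includes $\mathcal H$. The infon of $(T,m)$ is nonzero, lies below $v(Q)$, and is independent of the join of the hypotheses. ∎

## 5 Supports

The following lemma is a version for strings of the double Markov lemma of information theory [CK]. We derive it from F4 by the standard method of cloning a string.

**Lemma 5.1.** *If $h(z|x)=h(z|y)=h(z|xy)$, then $z$ and $xy$ are independent over $x\sqcap y$.*

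*Proof.* Put $w=xy$ and $m=x\sqcap y$. Let $\mathcal Z$ be the set of all $z$ that satisfy the hypothesis, and let $\delta=\sup\{I(z:w):z\in\mathcal Z\}\le h(w)$. It suffices to prove $h(m)\ge\delta$. Indeed, if $z\in\mathcal Z$ then $zm\in\mathcal Z$, and so
$$\delta\ \ge\ I(zm:w)\ =\ h(m)+I(z:w\,|\,m).$$

Fix $\varepsilon>0$ and $z\in\mathcal Z$ with $I(z:w)>\delta-\varepsilon$. Let $E_n$ be the set of strings $s$ of the same length as $z_n$ such that
$$C(s|x_n)\le C(z_n|x_n),\qquad C(s|y_n)\le C(z_n|y_n),\qquad C(w_n|s)\le C(w_n|z_n).$$
This set contains $z_n$ and can be enumerated given $w_n=(x_n,y_n)$ and $O(\log n)$ further bits. Hence $\log|E_n|\ge C(z_n|w_n)-O(\log n)$. By counting, some $z'_n\in E_n$ has $C(z'_n|w_n,z_n)\ge\log|E_n|-1$. The resulting infon $z'$ satisfies
$$h(z|w)\le h(z'|wz)\le h(z'|w)\le h(z'|x)\le h(z|x)=h(z|w).$$
So all these terms are equal. It follows that $I(z:z'|w)=0$ and that
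$$h(zz'|x)\le2h(z|w)=h(zz'|w).$$
The same holds with $y$ in place of $x$, so $zz'\in\mathcal Z$.

Now $I(zz':w)\le\delta$, while $I(z':w)\ge I(z:w)>\delta-\varepsilon$. Therefore $I(z:w|z')$ and $I(z':w|z)$ are less than $\varepsilon$. By F4 there is an infon $u$ with
$$h(u|w),\ h(u|z)\le\kappa\varepsilon,\qquad h(u)\ge\delta-(\kappa+1)\varepsilon.$$
Since $I(z:w|x)=I(z:w|y)=0$, inequality (1) gives $h(u|x),h(u|y)\le2\kappa\varepsilon$. Also $h(u)\le h(w)+\kappa\varepsilon$.

Let $\varepsilon\to0$. Lemma 3.1 yields a common lower bound of $x$ and $y$ of size at least $\delta$. ∎

The next statement says that an independent oracle creates no new common information. For related results see [MR].

**Corollary 5.2.** *Let $t\le x,y$, and let $g$ and $xy$ be independent over $t$. If $c\le gx$ and $c\le gy$, then $c\le g\sqcup(x\sqcap y)$.*

*Proof.* Each of $h(gc|x)$, $h(gc|y)$, $h(gc|xy)$ equals $h(g|t)$. By the lemma, $gc$ and $xy$ are independent over $m=x\sqcap y$. Hence $h(c|gm)=h(c|gxy)=0$. ∎

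**Proposition 5.3.** *Let $p,g$ be independent and $c\le pg$. There is an infon $s\le p$ such that*

1. *$c\le sg$, and*
2. *$s\le y$ whenever $c\le yg$ and $g$ is independent of $py$.*

*Proof.* Consider the infons $s\le p$ with $c\le sg$. By Lemma 3.1 applied to $0,p,g,cg$, one of them has the least size. Take it as $s$, and let $y$ be as in claim 2. By Corollary 5.2, $c\le g\sqcup(s\sqcap y)$. Minimality gives $s\sqcap y=s$. ∎

We call $s$ the *support* of $c$ in $p$ with respect to $g$. Think of $p$ as a table and of $g$ as a pointer into it. Intuitively, the support covers every entry that the pointer might have selected, so it can be much larger than $c$.

## 6 From constraints to entailment

### 6.1 Constraint systems

**Definition 6.1.** A *system* has finitely many unknowns, indexed $0,\dots,r$. Unknown $0$ is the *target*. There are finitely many constraints, of two kinds:

- *dependencies* "$i$ depends on $J$", where $J\ne\emptyset$ and $i\notin J$;
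- *independence sets* $\sigma$ of unknowns.

A *solution over* an infon $t$ is a family of infons $x_i$ such that $x_i\le tx_J$ for every dependency and, for every independence set $\sigma$, the $x_i$ with $i\in\sigma$ are independent over $t$.

A *linear solution* is a family of linear functions of a common uniformly random vector over $\mathbb F_2$ that satisfies the constraints as a family of random variables. Here "depends on" means "is a function of".

A system is *null* if $x_0\le t$ in every solution over every $t$. It is *refutable* if it has a linear solution with nonconstant target. ◁

A *cycle* is a set $\tau$ of at least two unknowns, read as the requirement that each member depend on the others. A system is *cyclic* if its dependencies are given by a list of cycles. We write $\tau-i$ for $\tau\setminus\{i\}$.

**Lemma 6.2.** *Every system can be effectively converted to a cyclic one, so that null systems remain null and refutable systems remain refutable.*

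*Proof.* Replace each dependency of $i$ on $J$ with the cycles $J\cup\{k\}$ and $J\cup\{i,k\}$, where $k$ is a new unknown. These cycles imply the dependency. A linear solution of the old system extends to the new one if $k$ is given the tuple of values of $J$. ∎

### 6.2 Configurations and formulas

Fix a cyclic system $\Sigma$. Let $\sigma$ range over its independence sets and $\tau$ over its cycles.

**Definition 6.3.** A *configuration* is a family of infons $t,x_i,\ell_\tau,p_i,g_i,c$ that satisfies the following conditions.

- **C1.** For each $\sigma$, the infon $t$ and the $x_i$ with $i\in\sigma$ form an independent family.
- **C2.** $\ell_\tau\le t$ and $p_i\le tx_i$.
- **C3.** For $i\in\tau$, the infon $\ell_\tau$ and the $p_j$ with $j\in\tau-i$ form an independent family.
- **C4.** $g_i$ is independent of $p_i$ and, for each $\tau\ni i$, of $\ell_\tau p_\tau$.
- **C5.** $c\le p_ig_i$ for all $i$, and $c\le p_j\sqcup(g_j\sqcap g_i\ell_\tau p_{\tau-i-j})$ for all distinct $i,j\in\tau$. ◁

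The $p_i$ are the tables, the $g_i$ are the pointers, and $c$ is the message. The $x_i$ are not required to satisfy the cycles. In fact, each condition only restricts an infon in terms of those listed before it, and it can be met by shrinking that infon. This is why formulas can enforce the conditions.

For a list $\mathcal A=\langle A_1,\dots,A_k\rangle$, let $\mathcal A\Rightarrow B$ abbreviate $A_1\to(\cdots\to(A_k\to B)\cdots)$. For the empty list this is $B$. By Lemma 3.5, its value under an optimal valuation $v$ lies below $v(B)$ and is independent of each $v(A_j)$. It equals $v(B)$ if $v(B)$ is already independent of each $v(A_j)$.

Take propositional variables $T,X_i,L_\tau,P_i,G_i$. Define, in this order and by increasing $i$,

$$
\begin{aligned}
\hat X_i&=\Big\langle T\land\bigwedge_{j\in\sigma,\ j<i}\hat X_j\ :\ \sigma\ni i\Big\rangle\Rightarrow X_i,\\
\hat L_\tau&=L_\tau\lor T,\\
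\hat P_i&=\Big\langle \hat L_\tau\land\bigwedge_{j\in\tau-k,\ j<i}\hat P_j\ :\ \tau\ni i,\ k\in\tau-i\Big\rangle\Rightarrow\big(P_i\lor(T\land\hat X_i)\big),\\
\hat G_i&=\Big\langle \hat L_\tau\land\bigwedge_{j\in\tau}\hat P_j\ :\ \tau\ni i\Big\rangle\Rightarrow(\hat P_i\to G_i).
\end{aligned}
$$

The query $Q_\Sigma$ is the disjunction of all formulas $\hat P_i\land\hat G_i$ and, for all $\tau$ and all distinct $i,j\in\tau$, of the formulas
$$\hat P_j\land\Big(\hat G_j\lor\Big(\hat G_i\land\hat L_\tau\land\bigwedge_{k\in\tau-i-j}\hat P_k\Big)\Big).$$
The hypotheses are
$$\mathcal H_\Sigma=\{\hat G_0,\ \ \hat P_0\lor T\}.$$

Let $v$ be an optimal valuation. Lemma 3.5 and the properties of $\Rightarrow$ give two observations, by induction along the definitions.

**(a)** The values of $T,\hat X_i,\hat L_\tau,\hat P_i,\hat G_i,Q_\Sigma$ form a configuration.

**(b)** Suppose that $v$ assigns to the variables the corresponding members of a configuration. Then each hatted formula has the same value as its variable, and $v(Q_\Sigma)\ge c$.

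### 6.3 Null systems

**Proposition 6.4.** *If $\Sigma$ is null, every configuration satisfies $c\le g_0\sqcup(p_0\sqcap t)$.*

*Proof.* Let $s_i$ be the support of $c$ in $p_i$ with respect to $g_i$. It exists by C4 and C5. We show that the $s_i$ form a solution of $\Sigma$ over $t$. Then $s_0\le t$, so $s_0\le p_0\sqcap t$, and the claim follows from $c\le s_0g_0$.

By C2, $s_i\le tx_i$. So the independence constraints hold by C1.

Now let $i,j$ be distinct members of a cycle $\tau$, and put $g'=g_j\sqcap g_i\ell_\tau p_{\tau-i-j}$. We have $c\le s_jg_j$ and, by C5, $c\le p_jg'$. Since $p_j$ and $g_j$ are independent, Lemma 2.2 gives $c\le s_jg'$. Hence $c\le yg_i$, where $y=\ell_\tau s_jp_{\tau-i-j}$. Since $p_iy\le\ell_\tau p_\tau$, condition C4 shows that $g_i$ is independent of $p_iy$. By Proposition 5.3,

$$s_i\le\ell_\tau\,s_j\,p_{\tau-i-j}.\tag{2}$$

We claim that $s_i\le\ell_\tau s_Dp_{(\tau-i)\setminus D}$ for every $D\subseteq\tau-i$. For $D=\emptyset$ this follows from (2). To add a new member $j$ to $D$, apply Lemma 2.2 to (2) and the claim for $D$. The lemma applies because $p_{\tau-i-j}$ and $p_j$ are independent over $\ell_\tau$, by C3.

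For $D=\tau-i$ we obtain $s_i\le\ell_\tau s_{\tau-i}\le ts_{\tau-i}$, as required. ∎

### 6.4 Refutable systems

**Proposition 6.5.** *If $\Sigma$ is refutable, there is a configuration with $p_0\sqcap t=0$ and $c\not\le g_0$.*

*Proof.* We first construct random variables, denoted by the same letters as the desired infons. Let $x_i=f_i(\xi)$ be a linear solution with $x_0$ nonconstant. Here $\xi$ is uniform in a finite-dimensional $\mathbb F_2$-space $V$, and $f_i:V\to U_i$ is linear.

`Cycles as equations.` Let $R_\tau$ be the quotient of $\bigoplus_{i\in\tau}U_i$ by the image of $V$. For $i\in\tau$, the natural map $U_i\to R_\tau$ is injective, because $f_i$ vanishes wherever all $f_j$ with $j\in\tau-i$ do.

Take a sufficiently large finite-dimensional space $Z$ and a nonzero linear functional $\varphi$ on it. Identify all $U_i$ and $R_\tau$ with subspaces of $\ker\varphi$. Extend each map $U_i\to R_\tau$ to an automorphism of $\ker\varphi$, and then to $M_{\tau i}\in GL(Z)$ by fixing a vector outside $\ker\varphi$. We have

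$$\sum_{i\in\tau}M_{\tau i}x_i=0,\qquad \varphi M_{\tau i}=\varphi.\tag{3}$$

`Random coordinates.` Choose $\Gamma_i,\Theta_\tau\in GL(Z)$, vectors $r_i\in Z$, and a bit $c$. All choices are uniform and independent of each other and of $\xi$. Let $t$ be the tuple of all $\Gamma_i,\Theta_\tau,r_i$. Define

$$
\begin{aligned}
p_i&=\Gamma_i^{-1}(x_i+r_i), & \psi_i&=\varphi\Gamma_i, & g_i&=(\psi_i,\ c+\psi_ip_i),\\
N_{\tau i}&=\Theta_\tau M_{\tau i}\Gamma_i, & e_\tau&=\sum_{i\in\tau}N_{\tau i}p_i, & \ell_\tau&=\big((N_{\tau i})_{i\in\tau},\ e_\tau\big).
\end{aligned}
$$

`Conditions C1 and C2.` The first holds because $t$ is independent of $\xi$. By (3), $e_\tau=\Theta_\tau\sum_{i\in\tau}M_{\tau i}r_i$, so $\ell_\tau$ is a function of $t$. Clearly $p_i$ is a function of $t$ and $x_i$.

`Conditions C3 and C4.` Because of the $r_i$, the $p_i$ are uniform and independent of each other, of all the $\Gamma$'s and $\Theta$'s, and of $c$. Fix $i\in\tau$. The map
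$$\big(\Theta_\tau,(\Gamma_j)_{j\in\tau}\big)\ \mapsto\ \big(\Gamma_i,(N_{\tau j})_{j\in\tau}\big)$$
is a bijection of $GL(Z)^{|\tau|+1}$. Hence $\Gamma_i$, the $N_{\tau j}$, the $p_j$, and $c$ are all independent and uniform.

Given the $N_{\tau j}$ and the $p_j$ with $j\ne i$, the vector $e_\tau$ is uniform because $p_i$ is. This proves C3. Given the $N_{\tau j}$ and all the $p_j$, which together determine $\ell_\tau$, the pair $g_i$ consists of a uniform nonzero functional and an independent uniform bit. The same is true given $p_i$ alone, whether or not $i$ lies on a cycle. This proves C4.

`Condition C5.` Clearly $p_i$ and $g_i$ determine $c$. So it suffices to show that $g_j$ is a function of $g_i,\ell_\tau,p_{\tau-i-j}$; the meet in C5 will then be $g_j$. By (3), $\chi=\psi_iN_{\tau i}^{-1}$ equals $\varphi\Theta_\tau^{-1}$, and $\psi_k=\chi N_{\tau k}$ for every $k\in\tau$. Thus $g_i$ and $\ell_\tau$ determine $\chi$ and all these $\psi_k$. Since $\chi e_\tau=\sum_{k\in\tau}\psi_kp_k$, we have
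$$c+\psi_jp_j=(c+\psi_ip_i)+\chi e_\tau+\sum_{k\in\tau-i-j}\psi_kp_k .$$

`The target.` The bit $\psi_0p_0$ is uniform given $\psi_0$ and $c$. Hence $H(c|g_0)=1$.

Further, the pair $(p_0,t)$ is connected. Indeed, $x_0$ takes the value $0$ and some value $u\ne0$. Given distinct $y,y'\in Z$, choose a value of $t$ with $\Gamma_0(y+y')=u$ and $r_0=\Gamma_0y$. It is compatible both with $p_0=y$ and with $p_0=y'$.

Now apply Lemma 3.3 to obtain infons with $p_0\sqcap t=0$. The functional dependencies, the independence statements, and the equation $H(c|g_0)=1$ are conditions on joint entropies, so they pass to the infons. ∎

**Theorem 6.6 (Reduction theorem).** *From a system $\Sigma$ one can compute hypotheses $\mathcal H$ and a query $Q$ with the following properties.*

1. *If $\Sigma$ is null, then $\mathcal H\vDash_1Q$.*
2. *If $\Sigma$ is refutable, there is an assignment of infons to the variables such that every optimal valuation extending it violates the entailment.*

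*Proof.* By Lemma 6.2 we may assume that $\Sigma$ is cyclic. Take $\mathcal H_\Sigma$ and $Q_\Sigma$. Claim 1 follows from observation (a) and Proposition 6.4.

For claim 2, use the configuration of Proposition 6.5. By observation (b), the join of the hypotheses is $g_0$, while $v(Q_\Sigma)\ge c$ and $c\not\le g_0$. ∎

## 7 Lower bounds

In this section, $\vDash$ is either $\vDash_1$ or any one of the relations $\vDash_*$ of §3.2. By the reduction theorem, $\mathcal H\vDash Q$ holds for null systems and fails for refutable ones. It remains to construct suitable systems. We refer to their unknowns by names rather than numbers.

### 7.1 Undecidability

We use a theorem of Gurevich [G, GL] about pairs consisting of a finite semigroup presentation and an equation between words. No decidable set contains all pairs in which the equation follows from the relations, while omitting all pairs in which some finite semigroup satisfies the relations but not the equation.

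The encoding below is the classical one by von Neumann frames; compare [Lip, Li]. The associativity step is a form of Yashfe's Desargues theorem [Y]. Here it follows quickly from Corollary 5.2.

**Theorem 7.1.** *The relation $\vDash$ is undecidable.*

*Proof.* Given a presentation and an equation, adjoin a generator $1$ and generators for the prefixes of the words involved. We may then assume the following.

- Every relation has the form $\alpha\cdot\beta=\gamma$, where $\alpha,\beta,\gamma$ are generators.
- The relations include $1\cdot\alpha=\alpha$ and $\alpha\cdot1=\alpha$ for every generator $\alpha$.
- The equation is $\mu=\nu$, where $\mu,\nu$ are generators.

Let $i,j,k,l$ denote distinct members of $\{1,2,3,4\}$. The system has unknowns $x_i$, unknowns $\alpha_{ij}$ for all generators $\alpha$, and a target $z$. Its constraints are these.

- $x_1,\dots,x_4$ are independent.
- $\alpha_{ij}$ depends on $x_i,x_j$ and is independent of $x_i$, and $x_j$ depends on $x_i,\alpha_{ij}$.
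- $\gamma_{ik}$ depends on $\alpha_{ij},\beta_{jk}$, for every relation $\alpha\cdot\beta=\gamma$.
- $z$ depends on $\mu_{12}$ and is independent of $\nu_{12}$.

It suffices to prove two claims.

**Claim 1.** If the equation fails in a finite semigroup satisfying the relations, the system is refutable.

We may assume that the semigroup is a monoid $M$ with identity $1$. Let the $x_i$ be independent uniform elements of the algebra $\mathbb F_2[M]$, and put $\alpha_{ij}=x_j+x_i\cdot\alpha$. For each relation we have $\gamma_{ik}=\beta_{jk}+\alpha_{ij}\cdot\beta$. So the first three groups of constraints hold.

Let $z$ be the coefficient of $\mu$ in $\mu_{12}=\nu_{12}+x_1\cdot(\mu+\nu)$. The coefficient of $\mu$ in $x_1\cdot(\mu+\nu)$ is a nonzero linear function of $x_1$, as the value $x_1=1$ shows. Since $x_1$ is independent of $\nu_{12}$, the bit $z$ is uniform given $\nu_{12}$. This proves Claim 1.

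**Claim 2.** If the equation follows from the relations, the system is null.

Take a solution over $t$ and join $t$ to each of its members. In the rest of the proof, independence is over $t$.

An *arrow* from $i$ to $j$ is an infon $a$, independent of $x_i$, such that $t\le a\le x_ix_j$ and $x_j\le x_ia$. Let $a,b,c$ be arrows from $i$ to $j$, from $j$ to $k$, and from $k$ to $l$. Since $x_i$ is independent of $x_jx_k$, we have $h(b|x_ix_j)=h(b|x_j)=h(b|t)$. So $x_i,a,b$ are independent. Similarly $c$ is independent of $x_ix_jx_k$, so $x_i,a,b,c$ are independent.

A *composite* $a\circ b$ is an arrow from $i$ to $k$ that lies below $ab$. There is at most one. Indeed, if $d,d'$ are composites, then $x_i$ is independent of $dd'$, and so $h(d'|d)=h(d'|dx_i)=0$.

Composition is associative in the following sense:

$$\text{if } d=a\circ b \text{ and } e=b\circ c \text{ exist, then } d\circ c \text{ and } a\circ e \text{ exist and coincide.}\tag{4}$$

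To prove this, we check that $m=dc\sqcap ae$ is an arrow from $i$ to $l$. It lies below $abc$ and so is independent of $x_i$. We have $x_l\le x_idc$ and $x_l\le x_iae$, so $x_l\le x_im$ by Corollary 5.2. Finally, $m\le x_ix_kx_l$ and $m\le x_ix_jx_l$, so $m\le x_ix_l$ by (1).

Let $\mathcal S$ be the set of families $f=(f_{ij})$ of arrows such that
$$f_{ij}\circ1_{jk}=f_{ik}=1_{ij}\circ f_{jk}$$
for all distinct $i,j,k$. For $f,g\in\mathcal S$, apply (4) to $f_{ij},1_{jk},g_{kl}$. It shows that $f_{ik}\circ g_{kl}$ and $f_{ij}\circ g_{jl}$ exist and coincide. Call this arrow $(f\cdot g)_{il}$.

Applying (4) to $f_{ij},g_{jk},1_{kl}$ and to $1_{ij},f_{jk},g_{kl}$ gives $f\cdot g\in\mathcal S$. Applying it to arrows from three arbitrary members of $\mathcal S$ shows that $\mathcal S$ is a semigroup.

The families $(\alpha_{ij})$ belong to $\mathcal S$ and satisfy the relations. Hence $\mu_{12}=\nu_{12}$. The target lies below this infon and is independent of it over $t$. Therefore $z\le t$. ∎

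### 7.2 No complete calculus

Konstantinidis, Li and Mogavero proved the following [KLM, Theorem 1.2]; see also [U]. From an input to a fixed universal machine, one can compute an integer linear form $\Phi$ in the joint entropies of a tuple $X$ with two properties. If the machine does not halt, then $\Phi\ge0$ for all distributions of $X$. If it halts, then $\Phi\le-1$ for some tuple of linear functions of a common uniformly random vector over $\mathbb F_2$.

**Theorem 7.2.** *The relation $\vDash$ is $\Pi^0_1$-hard. In particular, it is not recursively enumerable.*

*Proof.* Write
$$\Phi=\sum_{i=1}^rH(X_{I_i})-\sum_{j=1}^sH(X_{J_j}),$$
where the index sets are nonempty and may repeat. By adding a term to both sums, we may assume $r,s\ge1$. The system has unknowns $x_m$ for the members of $X$, unknowns $a_i,u_i,k_i,w_j,k'_j$, and a target $z$. Its constraints are these.

- Each $x_m$ with $m\in I_i$ depends on $a_i$.
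- $a_i$ depends on $u_i,k_i$ and is independent of $k_i$.
- $w_j$ depends on $k'_j$ together with the $x_m$ for $m\in J_j$, and it is independent of $k'_j$.
- $z,u_1,\dots,u_r$ are independent, and each of them depends on $w_1,\dots,w_s$.

Suppose that the machine does not halt. In a solution over $t$ we have
$$h(x_{I_i}|t)\le h(a_i|t)=h(a_i|k_it)\le h(u_i|t),$$
and similarly $h(w_j|t)\le h(x_{J_j}|t)$. By the last group of constraints,
$$h(z|t)\le\sum_jh(w_j|t)-\sum_ih(u_i|t)\le\sum_jh(x_{J_j}|t)-\sum_ih(x_{I_i}|t).$$
The right side is at most $0$ by F1. So the system is null.

Suppose that the machine halts, and let the $x_m$ be a linear tuple $X$ with $\Phi\le-1$. Recode $X_{I_i}$ and $X_{J_j}$ linearly as uniform bit vectors $a_i$ and $b_j$, whose lengths are their entropies. Let the $w_j$ be fresh independent uniform vectors of the same lengths as the $b_j$. Cut their concatenation into blocks $u_i$ of the same lengths as the $a_i$ and a remainder $z$. The remainder is nonempty because $\Phi\le-1$. Put $k_i=a_i+u_i$ and $k'_j=b_j+w_j$. This is a linear solution, so the system is refutable.

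By the reduction theorem, non-halting is many-one reducible to $\vDash$. ∎

`Discussion.` Both lower bounds hold already without hypotheses, since $\mathcal H\vDash Q$ if and only if $\emptyset\vDash\bigwedge\mathcal H\to Q$. In algebraic terms, for every choice of an optimal implication $*$, the equational theory of infons with $0,\sqcup,\sqcap,*$ is not recursively enumerable.

Our reduction uses disjunction, and §5 uses the precision $o(n)$. We do not know whether the disjunction-free fragment of $\vDash_1$ is decidable, or what happens at logarithmic precision. Nor have we determined the exact degree of $\vDash_1$.
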